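\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round,semicolon]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\clip}{\mathrm{clip}}

\title{The Price of an Unknown Norm in\\ Graph-Aided Online Multi-Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

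\begin{document}
\maketitle

\begin{abstract}
Graph-aided online multi-kernel learning (MKL) saves computation by evaluating only the out-neighbors of one node of a feedback graph at each time instant. Its regret guarantees grow with the square of the norm $C$ of the comparator, although nearly linear growth is possible when all kernels are evaluated. This paper shows that, for the absolute loss, the square can be removed if and only if every two kernels lie in a common out-neighborhood. On every other graph, regret $\gO(C^p\sqrt T)$ with $p<2$ is impossible, even for independent and identically distributed (i.i.d.) data. More precisely, for every graph, a covering program gives the optimal trade-off between the regrets against small-norm and large-norm functions, up to absolute constants. For i.i.d.\ data the lower bound loses only a factor $\ln C$. The matching algorithm never refines the graph.
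\end{abstract}

\section{Introduction}
Online multi-kernel learning (MKL) approximates a function from a stream of $T$ samples without committing to one kernel in advance \citep{Shen2019}. When the dictionary contains a large number $N$ of kernels, evaluating all of them is expensive, and feedback graphs have been used to select a few at a time \citep{Ghari2020}. In the algorithm SFG-MKL of \citet{Ghari2021}, each kernel points to the $M$ kernels most similar to it. The learner draws a node and combines its out-neighbors. The regret bound is $\gO(T^{3/4})$. A variant, SFG-MKL-R, has the bound $\gO(\sqrt T)$, but it adds edges and may evaluate all $N$ kernels. Both analyses charge $C^2/(2\eta)$ for a comparator of Hilbert norm $C$, with a step size $\eta$ of order $1/\sqrt T$.

The resulting term $C^2\sqrt T$ matters, since a learner that does not know the right kernel can hardly know the norm of the right function. It makes the bounds vacuous at $C=T^{1/4}$, whereas functions of known norm can be learned up to $C$ of order $T^{1/2}$. The square looks like an artifact of a fixed step size. With all kernels evaluated, it can be replaced by $C$ up to logarithms \citep{Foster2017}. With one kernel evaluated, \citet{Li2022} obtain regret $\gO(C\sqrt{NT}\ln^{2/3}T)$ for large $T$, but their algorithm is given $C$. With a free choice of at least two kernels, \citet{Li2024} obtain bounds that adapt to the complexity of the best hypothesis space. On the other hand, adaptation is known to have a price in several bandit problems \citep{Lattimore2015,Marinov2021,Zhu2022}.

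This paper determines the price of an unknown norm on every feedback graph. The answer is simplest for sparse graphs, with $N\ge 2M^2$. Let $\delta\ge N/M$ be the fractional domination number. If a learner has regret $B$ against functions of constant norm and regret $R\ge B$ against functions of norm $C$, then either $R$ is linear in $T$ or
\[
BR=\Omega(C^2\delta T).
\]
Up to a factor $\ln C$, this holds already for i.i.d.\ data, with the comparator equal to the risk minimizer. For general graphs the trade-off is given by a covering program, and it is attained by an algorithm that keeps the graph fixed. Linear dependence on the norm turns out to require that all pairs of kernels, including the most dissimilar ones, can be evaluated together.

\section{Preliminaries}\label{sec:pre}
Let $\kappa_1,\ldots,\kappa_N$, $N\ge2$, be a dictionary with reproducing kernel Hilbert spaces $\sH_j$ and feature maps $\vz_j(\vx)=\kappa_j(\vx,\cdot)$. A function $f\in\sH_j$ is written as $f(\vx)=\langle\vtheta,\vz_j(\vx)\rangle$, with $\|f\|=\|\vtheta\|$. Random features \citep{Rahimi2007} are covered by taking $\kappa_j$ to be the approximating kernel.

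The feedback graph $\gG$ is a fixed directed graph on $[N]=\{1,\ldots,N\}$. The out-neighborhood $S_v$ of each node $v$ satisfies $v\in S_v$ and $|S_v|\le M\le N$. For shift-invariant kernels, $\gG$ is the \emph{similarity graph} of \citet{Ghari2021} if each $S_v$ consists of $M$ kernels that are strictly closer to $\kappa_v$ than all the others, as measured by
\[
\Delta(\kappa_i,\kappa_j)=\int|\kappa_i(\vrho)-\kappa_j(\vrho)|^2d\vrho .
\]

A \emph{learner} knows $T$, $\gG$ and the dictionary. At time $t$ it chooses, possibly at random, a node $I_t$, a probability vector $(w_{j,t})_j$ supported on $S_{I_t}$, and arbitrary functions $g_{j,t}$ with values in $[-1,1]$. It receives $\vz_j(\vx_t)$ for $j\in S_{I_t}$, predicts
\begin{align}
\hat y_t=\sum_{j\in S_{I_t}}w_{j,t}\,g_{j,t}(\vz_j(\vx_t)),\label{eq:pred}
\end{align}
and then observes $y_t\in[-1,1]$. It has no other access to $\vx_t$. Its memory and running time are unrestricted. SFG-MKL has this form when its per-kernel predictions are clipped to $[-1,1]$.

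An \emph{adversary} draws $(\vx_t,y_t)$ from a law that may depend on the events before time $t$, but not on the learner's choices at time $t$. For a loss $\gL$, define
\[
\Reg_T(C)=\sup\;\E\sum_{t=1}^T\big[\gL(\hat y_t,y_t)-\gL(f(\vx_t),y_t)\big].
\]
The supremum is over adversaries, over $j\in[N]$, and over fixed $f\in\sH_j$ with $\|f\|\le C$. Restricting it to i.i.d.\ data defines $\Reg^{\rm iid}_T(C)$. All lower bounds are for the absolute loss $\gL(\hat y,y)=|\hat y-y|/2$. Constants hidden by $\gO$ and $\Omega$ are absolute.

\section{Lower Bounds for Learning with a Feedback Graph}
This section introduces the graph quantities that govern the trade-off and then states the lower bounds.

\subsection{Covers of the Feedback Graph}
For $\vu\in[0,\infty)^N$, let
\[
\cov_j(\vu)=\sum_{v:\,j\in S_v}u_v,\qquad |\vu|=\sum_vu_v,\qquad |\vu|_{-i}=\sum_{v:\,i\notin S_v}u_v .
\]
The vector $\vu$ \emph{covers} a set $U$ if $\cov_j(\vu)\ge1$ for all $j\in U$. Let $\delta(U)$ be the least mass $|\vu|$ of such a vector. A vector that covers $[N]$ is called a \emph{cover}, and $\delta=\delta([N])$ is the fractional domination number. Note that $\delta(U)\ge|U|/M$.

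A cover is a plan for sampling every kernel. Its mass $|\vu|$ is the time that the plan takes. If kernel $i$ is the best one, then $|\vu|_{-i}$ is the part of that time in which the learner must predict without it. The two costs are combined in
\begin{align}
\Phi_B(C)=\max_{i\in[N]}\;\min_{\text{covers }\vu}\;\max\Big\{C\sqrt{T|\vu|},\;\frac{C^2T|\vu|_{-i}}{B}\Big\}.\label{eq:phi}
\end{align}
Clearly $\Phi_B(\lambda C)\ge\lambda^2\Phi_B(C)$ and $\Phi_{B/\lambda}(C)\ge\lambda\Phi_B(C)$ for $0<\lambda\le1$.

Let $U_i$ be the set of kernels that share no out-neighborhood with $i$, and put $\Gamma=\max_i\delta(U_i)$. Thus $\Gamma=0$ if every two kernels lie in a common out-neighborhood, and $\Gamma\ge1$ otherwise.

\begin{lemma}\label{lem:graph}
Every feedback graph satisfies
\begin{align}
&\frac{C^2\Gamma T}{B}\le\Phi_B(C)\le\max\Big\{C\sqrt{NT},\frac{C^2\Gamma T}{B}\Big\},\label{eq:sandwich}\\
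&\Gamma\ge\max\Big\{\delta-M,\;\frac{N-M^2+M-1}{M}\Big\}.\label{eq:gamma}
\end{align}
In particular, $\Gamma\ge\delta/2$ whenever $N\ge2M^2$.
\end{lemma}
\begin{proof}
An out-neighborhood containing $i$ is disjoint from $U_i$. Hence every cover has $|\vu|_{-i}\ge\delta(U_i)$. Conversely, a vector of least mass covering $U_i$ has entries at most one and vanishes at the nodes $v$ with $i\in S_v$. Setting those entries to one gives a cover with $|\vu|\le N$ and $|\vu|_{-i}=\delta(U_i)$. This proves \eqref{eq:sandwich}.

By averaging, some $i$ belongs to at most $M$ out-neighborhoods. Their union is $[N]\setminus U_i$ and has at most $1+M(M-1)$ elements. This proves \eqref{eq:gamma}. Finally, $N\ge2M^2$ implies $\delta\ge2M$.
\end{proof}

\subsection{Regret Analysis}
The first theorem concerns i.i.d.\ data.

\begin{theorem}\label{th:iid}
There are absolute constants $c>0$ and $C_0$ with the following property. For every graph $\gG$ and every $C\ge C_0$, there is a dictionary of continuous shift-invariant kernels with $\kappa_j(\mathbf 0)=1$, on inputs $\|\vx\|\le1$, such that for all $T$ and $0<B\le R$, any learner with $\Reg^{\rm iid}_T(2)\le B$ and $\Reg^{\rm iid}_T(C)\le R$ satisfies
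\[
R\ge\frac{c}{\ln C}\min\{T,\Phi_B(C)\}.
\]
The two guarantees are needed only for comparators that minimize the expected loss over $\bigcup_j\sH_j$.
\end{theorem}
\begin{proof}
Appendix~\ref{ap:iid} contains the proof.
\end{proof}

The difficulty with i.i.d.\ data is that detecting a signal can be much cheaper than learning it, a fact that model selection algorithms exploit \citep{Foster2019}. The proof therefore gives every kernel a signal. One kernel has a good function of small norm. Every other kernel has a function of large norm, which is either slightly worse or slightly better. The two cases match in about $\ln C$ moments, so telling them apart is almost as costly as learning the function.

Against an adversary, the logarithm disappears.

\begin{theorem}\label{th:adv}
For the dictionary of Theorem~\ref{th:iid}, all $T$ and $0<B\le R$, any learner with $\Reg_T(2)\le B$ and $\Reg_T(C)\le R$ satisfies $R\ge c\min\{T,\Phi_B(C)\}$.
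\end{theorem}
\begin{proof}
Appendix~\ref{ap:adv} contains the proof.
\end{proof}

The next statement shows that the exponent of $C$ in the bound for SFG-MKL is optimal, even among learners that do not use convex combinations.

\begin{corollary}\label{cor:square}
Let $\Gamma>0$, and allow the learner to replace \eqref{eq:pred} by any function of the features it has received. Under the hypotheses of Theorem~\ref{th:iid},
\begin{align}
R\ge\frac{c}{\ln C}\min\Big\{T,\frac{C^2T}{B}\Big\}.\label{eq:any}
\end{align}
Hence, for $0\le p<2$, no algorithm guarantees $\Reg_T^{\rm iid}(C)\le C^pT^{1/2+o(1)}$ for all dictionaries and all $C\ge2$.
\end{corollary}
\begin{proof}
Inequality \eqref{eq:any} is proved at the end of Appendix~\ref{ap:iid}. At $C=T^{1/4}$, the stated guarantee would give $B=T^{1/2+o(1)}$ and $R=T^{1/2+p/4+o(1)}$. However, \eqref{eq:any} requires $R\ge T^{1-o(1)}$.
\end{proof}

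These results treat the graph as given. One might hope that building it from the similarities of the dictionary excludes the hard instances. It does not. Call a learner \emph{kernelized} if it uses the feature vectors it has received only through their inner products $\kappa_j(\vx_s,\vx_t)$.

\begin{proposition}\label{prop:sim}
Let $\gG$ be the similarity graph of some dictionary of square-integrable kernels, and fix $T$ and $B\ge1$. For kernelized learners, Theorems~\ref{th:iid} and~\ref{th:adv} hold, with a smaller absolute constant $c$, for a dictionary of nonnegative, absolutely integrable kernels whose own similarity graph is $\gG$.
\end{proposition}
\begin{proof}
Appendix~\ref{ap:sim} contains the proof.
\end{proof}

\section{Matching Upper Bounds without Graph Refinement}
This section gives an algorithm that attains $\Phi_B$. Let $\clip$ denote projection onto $[-1,1]$. The analysis uses the following assumptions, the first two of which hold for the absolute loss.\\
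\textbf{(as1)} $\gL(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz.\\
\textbf{(as2)} $\gL(\clip(a),y)\le\min\{1,\gL(a,y)\}$ for all real $a$.\\
\textbf{(as3)} $\kappa_j(\vx,\vx)\le1$ for all $j$ and $\vx$.

Call a pair $(X,Y)$ \emph{admissible} if for every $i$ there is a cover with $|\vu|\le X$ and $|\vu|_{-i}\le Y$. The pair $(\delta,\delta)$ is admissible, and so is $(N,\Gamma)$ by the proof of Lemma~\ref{lem:graph}. Definition \eqref{eq:phi} can be restated as
\begin{align}
\Phi_B(C)=\min_{(X,Y)\text{ admissible}}\max\Big\{C\sqrt{XT},\frac{C^2YT}{B}\Big\}.\label{eq:pairs}
\end{align}

The algorithm takes $K\le N$ admissible pairs $(X_r,Y_r)$, with corresponding covers $\vu^{i,r}$, and a cover $\vu^*$ of mass $\delta$. An \emph{expert} is a triple $e=(j,r,m)$, with $j\in[N]$, $r\in[K]$ and an integer $m\ge0$, for which
\[
R_e:=\max\Big\{2^m\sqrt{KX_rT},\;\frac{4^mKY_rT}{B}\Big\}\le T .
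\]
This expert runs gradient descent in $\sH_j$ with step size $\eta_e=4^m/R_e$. The algorithm maintains a distribution $p_t$ over experts, with marginal $\bar p_t$ over kernels. If there is no expert, it predicts zero.

The part of a cover that lies on nodes containing the current kernel can be explored at no cost. The remaining part, averaged over the current kernel, is the vector $\bar\vu^r_t$ with entries
\begin{align}
\bar u^r_{v,t}=\sum_{i\notin S_v}\bar p_{i,t}\,u^{i,r}_v .\label{eq:ubar}
\end{align}
Algorithm~\ref{alg} samples from both parts. Below, $q_{j,t}$ is the probability that $j\in S_{I_t}$ given the past, and $\gL'$ is a subgradient in the first argument.

\begin{algorithm}[tb]
\caption{Norm-Adaptive Graph-Aided MKL}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $B$, the pairs $(X_r,Y_r)$, and the covers $\vu^{i,r}$ and $\vu^*$.
\STATE \textbf{Initialize:} $\xi=B/(4T)$, $\eta=\xi/\delta$, $\vtheta_{e,1}=\mathbf 0$, $p_{e,1}\propto2^{-m}$.
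\FOR{$t=1,\ldots,T$}
\STATE Toss a coin that shows heads with probability $\xi$.
\IF{heads}
\STATE Draw $I_t$ from $\vu^*/\delta$ and predict $0$.
\ELSE
\STATE Draw $e=(i,r,m)$ from $p_t$, and draw $r'$ uniformly from $[K]$.
\STATE Let $\vu$ be $\vu^*$, $\vu^{i,r'}$ or $\bar\vu^r_t$, each with probability $1/3$.
\STATE Among nodes $v$ with $i\in S_v$, draw $I_t=v$ with probability $u_v/\cov_i(\vu)$. If $\cov_i(\vu)=0$, set $I_t=i$.
\STATE Predict $\clip\langle\vtheta_{e,t},\vz_i(\vx_t)\rangle$.
\ENDIF
\FOR{every expert $e=(j,r,m)$}
\STATE $\hat\ell_{e,t}=\gL(\clip\langle\vtheta_{e,t},\vz_j(\vx_t)\rangle,y_t)\,\mathbf 1_{j\in S_{I_t}}/q_{j,t}$.
\STATE $\vtheta_{e,t+1}=\vtheta_{e,t}-\eta_e\gL'(\langle\vtheta_{e,t},\vz_j(\vx_t)\rangle,y_t)\,\vz_j(\vx_t)\,\mathbf 1_{j\in S_{I_t}}/q_{j,t}$.
\STATE $p_{e,t+1}\propto p_{e,t}\exp\big(-\eta(\hat\ell_{e,t}+8R_e/T-\eta_e/q_{j,t})\big)$.
\ENDFOR
\ENDFOR
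\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Under (as1)--(as3), let $\sqrt{\delta T\ln(2N)}\le B\le T$. Then, simultaneously for all $C\ge1$, Algorithm~\ref{alg} satisfies
\[
\Reg_T(C)\le52\Big(B+\min_{r\in[K]}\max\Big\{C\sqrt{KX_rT},\frac{C^2KY_rT}{B}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Appendix~\ref{ap:upper} contains the proof.
\end{proof}

\begin{corollary}\label{cor:frontier}
Under the same assumptions, each of the following can be achieved together with $\Reg_T(2)=\gO(B)$.
\begin{enumerate}
\item[(a)] $\Reg_T(C)=\gO(\min\{T,B+\Phi_B(C)\})$ for any one prescribed $C\ge2$.
\item[(b)] $\Reg_T(C)=\gO(B+\ln(2M)\,\Phi_B(C))$ for all $C\ge2$ at once.
\item[(c)] $\Reg_T(C)=\gO(\min\{T,B+C^2\delta T/B\})$ for all $C\ge2$ at once.
\item[(d)] If $\Gamma=0$, $\Reg_T(C)=\gO(B+C\sqrt{NT})$ for all $C\ge2$ at once.
\end{enumerate}
\end{corollary}
\begin{proof}
The regret never exceeds $T$. For (c), use the single pair $(\delta,\delta)$ and note that $C\sqrt{\delta T}\le\max\{B,C^2\delta T/B\}$. For (a), add an optimal pair of \eqref{eq:pairs}. For (d), add $(N,0)$ instead.

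For (b), take $K=1+\lceil\log_2M\rceil\le M$ and $X_r=2^{r-1}\delta$, and let $Y_r$ be the least value for which $(X_r,Y_r)$ is admissible. Entries of a cover may be truncated at one, so \eqref{eq:pairs} has an optimal pair with $\delta\le X\le N\le X_K$. Some $r$ then has $X\le X_r\le2X$ and $Y_r\le Y$.

In all four cases $K=\gO(\ln(2N))$, and some pair has $Y_r\le X_r=\delta$. This gives $\Reg_T(2)=\gO(B)$.
\end{proof}

Theorem~\ref{th:adv} and Corollary~\ref{cor:frontier}(a) determine the trade-off on every graph. For $C\ge C_0$ and $B$ in the range of Theorem~\ref{th:upper}, consider learners with $\Reg_T(2)=\gO(B)$. In the worst case over dictionaries, the best value of $\max\{B,\Reg_T(C)\}$ is
\[
\Theta\big(\min\{T,\;B+\Phi_B(C)\}\big).
\]
If $N\ge2M^2$, Lemma~\ref{lem:graph} shows that the single learner in (c) attains this value for all $C\ge C_0$ at once.

\textbf{Computational Complexity.} Algorithm~\ref{alg} evaluates at most $M$ kernels per time instant. The covers can be computed offline by linear programming. With $D$ random features in dimension $d$, the features cost $\gO(dDM)$ per iteration and the gradient steps cost $\gO(DMK\ln(2T))$. Maintaining the probabilities costs a further $\gO(KN^2+KN\ln(2T))$.

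\textbf{Comparison with SFG-MKL \citep{Ghari2021}.} On the same graph, Corollary~\ref{cor:frontier}(c) replaces $T^{3/4}$ by $\sqrt T$. Corollary~\ref{cor:square} shows that the squared Hilbert norm in their analysis cannot then be replaced by a smaller power, unless $\Gamma=0$. A scheme that refines the graph is a learner on any fixed graph containing all its possible refinements. The lower bounds apply to SFG-MKL-R only through such a graph, which may have $\Gamma=0$.

\textbf{Comparison with Model Selection in Bandits.} The closest earlier work is by \citet{Marinov2021}, who establish a trade-off of the form $BR\gtrsim T\ln|\Pi|$ for contextual bandits with a finite policy class $\Pi$. The adversary of Theorem~\ref{th:adv} adapts their idea of moving on just before the learner can profit. Their stochastic instance has $k$ mutually orthogonal policies. By Bessel's inequality, representing these under (as3) requires norm $C\ge\sqrt k$, so their complexity term $\ln k$ is only $\gO(\ln C)$. Theorem~\ref{th:iid} obtains $C^2/\ln C$ by using the moment-matching priors developed for estimating $L_1$ norms \citep{Lepski1999,Cai2011}. The link between model selection and estimating the optimal value is also studied by \citet{Lee2023}, whose lower bounds concern estimation and are stated in terms of dimension. None of these works involves a feedback graph.

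The algorithm also has known ingredients. The bonus $\eta_e/q_{j,t}$ follows Exp3.P \citep{Auer2002}, and its purpose is that of the negative regret terms in corralling \citep{Agarwal2017,Marinov2021}. Predicting with one expert while observing others comes from \citet{Seldin2014}. Fractional domination was used for graph bandits by \citet{Chen2021}.

\section{Examples}
This section evaluates the bounds on specific graphs. As throughout, the lower bounds are for the worst dictionary on the given graph.

\textbf{The parameters of \citet{Ghari2021}.} Their experiments use $N=41$ and $M=5$. By \eqref{eq:gamma}, every graph with these parameters has $\Gamma\ge4$, so no rewiring removes the square. In general, $\Gamma=0$ requires $M^2-M+1\ge N$.

\textbf{One kernel per time instant.} For $M=1$, the setting of \citet{Li2022}, we have $\delta=N$ and $\Gamma=N-1$. The optimal trade-off is $\min\{T,B+C^2NT/B\}$. The knowledge of $C$ in their bound is therefore essential, even for i.i.d.\ data.

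\textbf{Two graphs of equal cost.} Let $M-1\ge2$ be a power of two, let $N=M^2-M+1$, and let $B=\sqrt{MT\ln(2N)}\le T$.

First take the similarity graph of $N$ equally spaced mixtures of two kernels. Its out-neighborhoods are the intervals of length $M$. Hence $\delta\le\lceil N/M\rceil=M$ and $\Gamma\ge|U_1|/M\ge M-2$. Any learner with $\Reg_T(2)=\gO(B)$ has, for $C\ge C_0$,
\[
\max\{B,\Reg_T(C)\}=\Omega\Big(\min\Big\{T,\;C^2\sqrt{MT/\ln(2N)}\Big\}\Big).
\]

Next let the out-neighborhoods be the lines of a projective plane of order $M-1$. By Hall's theorem they can be indexed so that $v\in S_v$. The $M$ lines through any point cover the plane, so $(M,0)$ is admissible. Theorem~\ref{th:upper} gives $\Reg_T(C)=\gO(B+C\sqrt{MT})$ for all $C\ge1$.

The two graphs have the same $N$ and $M$, and both have $M-1<\delta\le M$. Yet the dependence on the norm is quadratic on the similarity graph and linear on the plane. The plane also shows that the condition $M^2-M+1\ge N$ is sharp.

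\section{Conclusion}
This paper determined, up to absolute constants and for every fixed feedback graph, how the regret against small-norm functions trades off against the regret against large-norm functions. The quadratic dependence on the norm in graph-aided MKL was shown to be unavoidable, even for i.i.d.\ data, unless every two kernels share an out-neighborhood. Two logarithmic gaps remain: the factor $\ln C$ for i.i.d.\ data, and the factor $\ln(2M)$ when all norms are treated at once on a dense graph. The lower bounds were proved for the absolute loss, and no claim is made for the squared loss.

\appendix

\section{Proof of Theorem~\ref{th:iid}}\label{ap:iid}
\textbf{The dictionary.} Let $k=\lfloor C^2/4\rfloor$ and $\tau=1/(2k\sqrt N)$. On $\mathbb R^N$ define
\[
\kappa_j(\vx,\vx')=\max\{0,\,1-|x_j-x'_j|/\tau\}.
\]
All inputs will have coordinates in $\{\tau,2\tau,\ldots,2k\tau\}$, so $\|\vx\|\le1$. Identify these $2k$ values with the pairs $(a,s)\in[k]\times\{\pm1\}$. Call the $j$-th coordinate the $j$-th \emph{view}, and call $a$ its \emph{cell}. Evaluating kernel $j$ reveals exactly the $j$-th view. The $2k$ feature vectors of a kernel are orthonormal. Hence every function $\varphi$ of the $j$-th view is realized in $\sH_j$ with squared norm $\sum_{a,s}\varphi(a,s)^2$.

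A sample is generated from a uniform label $y\in\{\pm1\}$ and pairs $(a_j,\zeta_j)\in[k]\times\{\pm1\}$, all independent. The $j$-th view is $(a_j,s_j)$ with $s_j=\zeta_jy$. Since $s_j$ is independent of $(a_j,\zeta_j)$, every $g$ with values in $[-1,1]$ satisfies
\begin{align}
\E[y\,g(a_j,s_j)]=\E\big[\E[\zeta_j|a_j]\,s_j\,g(a_j,s_j)\big]\le\E\big|\E[\zeta_j|a_j]\big|.\label{eq:gain}
\end{align}
Equality holds for $g(a,s)=s\,\mathrm{sign}\,\E[\zeta_j|a_j=a]$. The left side is called the \emph{gain} of $g$. For $|\hat y|\le1$ the loss is $(1-y\hat y)/2$, so regret is half the difference of cumulative gains. By \eqref{eq:pred}, the learner's gain at time $t$ is the average of the gains of the $g_{j,t}$ with weights $w_{j,t}$.

Let $n_j$ be the number of time instants with $j\in S_{I_t}$, and let $W_j=\sum_tw_{j,t}$. Then $W_j\le n_j$ and $\sum_jW_j=T$. Three intermediate lemmas are needed. The first turns evaluation counts into a cover.

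\begin{lemma}\label{lem:count}
Let $A>0$ and $0<B\le R$. Suppose that for every $i$ there is a law of the interaction under which
\begin{align}
\E[T-n_i]\le\frac{BT}{2R}\qquad\text{and}\qquad\E n_j\ge\frac{AT^2}{R^2}\quad\text{for all }j\ne i.\label{eq:counts}
\end{align}
Then $R\ge\Phi_B(\sqrt{A/2})$.
\end{lemma}
\begin{proof}
Fix $i$ and put $n=AT^2/R^2$. Since $N\ge2$, the second condition gives $n\le T$. The first then gives $\E n_i\ge T/2\ge n/2$. Therefore $u_v=\frac2n\E|\{t:I_t=v\}|$ defines a cover. It satisfies
\[
|\vu|=\frac{2R^2}{AT},\qquad|\vu|_{-i}=\frac2n\E[T-n_i]\le\frac{BR}{AT}.
\]
At norm $\sqrt{A/2}$, both terms in \eqref{eq:phi} are thus at most $R$.
\end{proof}

The second lemma is a published result. It is Lemma~1 of \citet{Cai2011}, combined with Bernstein's theorem, quoted there, that the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $L$ has error of order $1/L$.

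\begin{lemma}[\citealp{Cai2011}]\label{lem:moments}
There is an absolute constant $\gamma\in(0,1]$ such that, for every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$ and which satisfy $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge\gamma/L$.
\end{lemma}

For $\vb\in[-1,1]^k$, let $D(\vb)$ be the law of $(a,\zeta)$ with $a$ uniform on $[k]$ and $\E[\zeta|a]=b_a$. By \eqref{eq:gain}, the best gain of the corresponding view is $V(\vb)=\frac1k\sum_a|b_a|$. For $h\in\{0,1\}$ and $0<\alpha\le1$, let $\pi_h$ be the prior under which the $b_a/\alpha$ are independent with law $\nu_h$.

\begin{lemma}\label{lem:tv}
Let $L\ge\ln(12k)$, and let $n\le kL/(e^3\alpha^2)$ be an integer. Draw $\vb$ from $\pi_h$ and then draw $n$ independent pairs from $D(\vb)$. The laws of the pairs for $h=0$ and $h=1$ are within total variation distance $1/12$.
\end{lemma}
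\begin{proof}
The sequence of cells has the same law in both cases. Given this sequence, the signs belonging to different cells are independent. If a cell occurs $m$ times, the density of its signs with respect to the uniform law on $\{\pm1\}^m$ is
\[
\E\prod_{l=1}^m(1+\zeta_lb_a)=\sum_{J\subseteq[m]}\E\big[b_a^{|J|}\big]\prod_{l\in J}\zeta_l .
\]
The products $\prod_{l\in J}\zeta_l$ are orthonormal. Their coefficients in the two cases agree for $|J|\le L$ and differ by at most $2\alpha^{|J|}$ otherwise. Total variation is at most half the $L_2$ distance, so this cell contributes at most $(\sum_{l>L}\binom ml\alpha^{2l})^{1/2}$.

The count $m$ is binomial with parameters $n$ and $1/k$. For $l>L$, this gives
\[
\E\binom ml\alpha^{2l}\le\frac{(n\alpha^2/k)^l}{l!}\le\Big(\frac{L}{e^2l}\Big)^l\le e^{-2l}.
\]
Summing over cells and applying Jensen's inequality bounds the distance by $k(\sum_{l>L}e^{-2l})^{1/2}\le ke^{-L}\le1/12$.
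\end{proof}

\textbf{The hard distributions.} Let $L$ be the least even integer with $L\ge\ln(12k)$, so that $L=\gO(\ln C)$. Set
\[
\epsilon=\frac{16R}{T},\qquad\alpha=\frac{4L\epsilon}{\gamma},\qquad\beta=\alpha\int|x|\,d\nu_0+2\epsilon .
\]
If $\alpha>1/2$, then $R>\gamma T/(128L)$ and the theorem holds. Assume $\alpha\le1/2$, which implies $\beta\le1$.

The mean of $V(\vb)$ is $\beta-2\epsilon$ under $\pi_0$ and at least $\beta+2\epsilon$ under $\pi_1$. Let $\pi'_0$ be $\pi_0$ conditioned on $V(\vb)\le\beta-\epsilon$. Let $\pi'_1$ be $\pi_1$ conditioned on $V(\vb)\ge\beta+\epsilon$. By Hoeffding's inequality, each conditioning event fails with probability at most $\exp(-k\gamma^2/(8L^2))$. This is at most $1/12$ if $C_0$ is large enough. Hence Lemma~\ref{lem:tv} holds for $\pi'_0$ and $\pi'_1$ with distance $1/4$.

Fix $i$. In all experiments, view $i$ has $a_i=1$ and $\E\zeta_i=\beta$. The function $f_i(a,s)=s\mathbf 1_{a=1}$ has norm $\sqrt2$ and gain $\beta$. Each other view $j$ uses the law $D(\vb^j)$, where the vectors $\vb^j$ are drawn independently before the first time instant. Under $\Prob_0$, they all have law $\pi'_0$. Under $\Prob_j$, for $j\ne i$, the vector $\vb^j$ has law $\pi'_1$ and the others have law $\pi'_0$. Given these vectors, the data are i.i.d. The regret guarantees can therefore be applied to each realization and then averaged.

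Under $\Prob_0$, the function $f_i$ is a risk minimizer, and every other view has gain at most $\beta-\epsilon$. Thus $\frac\epsilon2\E_0[T-W_i]\le B$. Together with Markov's inequality and $B\le R$, this gives
\begin{align}
\E_0[T-n_i]\le\E_0[T-W_i]\le\frac{BT}{8R},\qquad\Prob_0(W_j>T/2)\le\frac14\quad(j\ne i).\label{eq:null}
\end{align}
Under $\Prob_j$, the function $f_j(a,s)=s\,\mathrm{sign}(b^j_a)$ is a risk minimizer, of norm at most $\sqrt{2k}\le C$. Its gain exceeds that of every other view by at least $\epsilon$. Thus $\frac\epsilon2\E_j[T-W_j]\le R$, and
\begin{align}
\Prob_j(W_j\le T/2)\le\frac14 .\label{eq:alt}
\end{align}

\textbf{Change of measure.} Let $n=kL/(e^3\alpha^2)$ and $\mathcal A_j=\{n_j\le n,\;W_j\le T/2\}$. The node $I_t$ is chosen before the sample at time $t$ is seen. The interaction can therefore be generated from one tape of pairs $(a,\zeta)$ per kernel, whose next entry is read whenever that kernel is evaluated.

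The event $\mathcal A_j$ depends on tape $j$ only through its first $\lfloor n\rfloor$ entries, because it fails as soon as a further entry is requested. The other tapes, the labels and the learner's randomness are independent of tape $j$, and they have the same law under $\Prob_0$ and $\Prob_j$. By Lemma~\ref{lem:tv} for the conditioned priors and by \eqref{eq:alt},
\[
\Prob_0(\mathcal A_j)\le\Prob_j(\mathcal A_j)+\frac14\le\frac12 .
\]
Combining this with \eqref{eq:null} gives $\Prob_0(n_j\le n)\le3/4$. Consequently,
\begin{align}
\E_0n_j\ge\frac n4=\frac{AT^2}{R^2},\qquad A=\frac{k\gamma^2}{2^{14}e^3L}=\Omega\Big(\frac{C^2}{\ln C}\Big).\label{eq:many}
\end{align}
Inequalities \eqref{eq:null} and \eqref{eq:many} establish \eqref{eq:counts} for every $i$. Lemma~\ref{lem:count} yields $R\ge\Phi_B(\sqrt{A/2})\ge\frac{A}{2C^2}\Phi_B(C)$, which proves Theorem~\ref{th:iid}.

\textbf{Arbitrary prediction rules.} To prove \eqref{eq:any}, choose $i$ and $j\in U_i$. Use the same experiments $\Prob_0$ and $\Prob_j$, but make all views other than $i$ and $j$ constant. Constant views have gain $0\le\beta-\epsilon$. No out-neighborhood contains both $i$ and $j$, so each prediction depends on at most one current view. After clipping, which cannot increase the loss, it has the form \eqref{eq:pred}. Hence either $R>\gamma T/(128L)$, or \eqref{eq:null} and \eqref{eq:many} hold for this $j$. In the latter case $n_j\le T-n_i$ gives $BR\ge8AT$. This proves \eqref{eq:any}.

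\section{Proof of Theorem~\ref{th:adv}}\label{ap:adv}
Keep the dictionary and notation of Appendix~\ref{ap:iid}, but set $\epsilon=8R/T$. If $\epsilon>1/4$, then $R>T/32$ and the theorem holds. Assume $\epsilon\le1/4$ and fix $i$. View $i$ has $a_i=1$ and $\E\zeta_i=\epsilon$, so $f_i$ has gain $\epsilon$.

Before the first time instant, draw independent uniform signs $\sigma_{j,a}$ for $j\ne i$ and $a\in[k]$. Each view $j\ne i$ has an active cell, initially cell $1$. While cell $a$ is active, set $a_j=a$ and $\E[\zeta_j|\sigma]=2\epsilon\sigma_{j,a}$. Maintain numbers $\mu_{j,a}$, initially zero. Whenever kernel $j$ is evaluated, update the number $\mu$ of its active cell to
\[
\mu'=\frac{\mu+2\epsilon\zeta_j}{1+2\epsilon\zeta_j\mu}.
\]
If $|\mu'|\ge1/4$, the next cell becomes active. Once all $k$ cells have been used, the view is \emph{exhausted}. From then on $a_j=1$, the sign $\zeta_j$ is uniform, and no updates are made. For each fixed $\sigma$ this is a legitimate adversary. All expectations below include the average over $\sigma$.

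The active cells are determined by the learner's observations, and the likelihood of these observations factorizes over the signs $\sigma_{j,a}$. By Bayes' rule, $\mu_{j,a}$ is therefore the posterior mean of $\sigma_{j,a}$. In particular, it is a martingale. The next sign equals $\zeta$ with conditional probability $(1+2\epsilon\zeta\mu)/2$, so an update has conditional second moment
\[
\E\big[(\mu'-\mu)^2\,\big|\,\text{observations}\big]=\frac{4\epsilon^2(1-\mu^2)^2}{1-4\epsilon^2\mu^2}\le4\epsilon^2 .
\]
Let $P_j$ be the probability that view $j$ is exhausted by the end. Orthogonality of martingale increments gives, for the final values of the $\mu_{j,a}$,
\begin{align}
\frac{kP_j}{16}\le\E\sum_a\mu_{j,a}^2\le4\epsilon^2\,\E n_j .\label{eq:mart}
\end{align}

Apply \eqref{eq:gain} conditionally on the learner's observations. An active cell has $|\mu|<1/4$, so the learner gains at most $\epsilon/2$ from any view $j\ne i$. It gains at most $\epsilon$ from view $i$. Comparison with $f_i$ gives $\frac\epsilon4\E[T-W_i]\le B$, and hence $\E[T-n_i]\le BT/(2R)$.

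The function $f_j(a,s)=s\sigma_{j,a}$ has norm $\sqrt{2k}\le C$. It gains $2\epsilon$ per time instant until view $j$ is exhausted, and zero afterwards. Thus
\[
R\ge\tfrac12\big(2\epsilon T(1-P_j)-\epsilon T\big)=8R\big(\tfrac12-P_j\big),
\]
so $P_j\ge3/8$. By \eqref{eq:mart}, $\E n_j\ge k/(256\epsilon^2)=2^{-14}kT^2/R^2$. Lemma~\ref{lem:count} with $A=2^{-14}k=\Omega(C^2)$ now proves Theorem~\ref{th:adv}.

\section{Proof of Proposition~\ref{prop:sim}}\label{ap:sim}
Attach to each sample of the preceding constructions an independent uniform tag in $[T^3]$. Let $\mathcal Z=([k]\times\{\pm1\})^N\times[T^3]$ be the set of tagged tuples of views, and let $d=|\mathcal Z|$. Represent each element of $\mathcal Z$ by the corresponding standard basis vector of $\mathbb R^d$.

For $\vrho\in\mathbb R^d$, let $\Lambda_{j,a,s}(\vrho)$ be the sum of the coordinates whose index has $j$-th view $(a,s)$. For an integer $l\ge1$, define
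\[
\chi_j(\vrho)=(2/3)^{\|\vrho\|^2/2}\,\cos^{2l}(\pi\rho_1)\prod_{a,s}\max\{0,\,1-|\Lambda_{j,a,s}(\vrho)|\}.
\]
Every factor is a continuous, nonnegative, positive definite function equal to one at the origin. The first factor makes $\chi_j$ integrable. By dominated convergence, $\|\chi_j\|_{L_2}\to0$ as $l\to\infty$. At the difference of two distinct inputs, $\chi_j$ equals $2/3$ if their $j$-th views agree and $0$ otherwise, for every $l$.

Next take $N$ isotropic Gaussian kernels on $\mathbb R^d$ with distinct bandwidths. They are linearly independent, so their convex hull is a simplex of dimension $N-1$ in $L_2$. The $N$ kernels that define $\gG$ lie in an affine subspace of a Hilbert space, of dimension at most $N-1$. The simplex therefore contains a scaled isometric copy $\psi_1,\ldots,\psi_N$ of them. Put
\[
\kappa_j=\tfrac14\psi_j+\tfrac34\chi_j .
\]
The similarity graph is determined by finitely many strict inequalities between distances. For large $l$, this dictionary thus has similarity graph $\gG$.

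Let $E_j$ be the matrix indexed by $\mathcal Z$ that indicates agreement of the $j$-th views. The Gram matrix of $\kappa_j$ is $\frac12E_j+\frac14I$ plus a positive semidefinite matrix, so it dominates $\frac12E_j$. A function $\varphi$ of the $j$-th view is therefore realized in $\sH_j$ with squared norm at most $2\sum_{a,s}\varphi(a,s)^2$. In particular, $\|f_i\|\le2$ and $\|f_j\|\le\sqrt{4k}\le C$.

All distinct inputs are at distance $\sqrt2$, so $\psi_j$ takes one value on all their differences. Unless two tags coincide, the values $\kappa_j(\vx_s,\vx_t)$ are therefore determined by the $j$-th views. A kernelized learner for this dictionary can then be simulated by a learner for the dictionary of Appendix~\ref{ap:iid}.

Two tags coincide with probability at most $1/(2T)$, and the regrets in question lie in $[-T,T]$. The expected regrets of the two learners hence differ by at most $1\le B\le R$. On all instances used in Appendices~\ref{ap:iid} and~\ref{ap:adv}, the simulating learner has the guarantees $2B$ and $2R$. Since $\Phi_{2B}\ge\Phi_B/2$, the proposition follows.

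\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
The following intermediate lemma controls the sampling rule.

\begin{lemma}\label{lem:sample}
Let $p$ and $\vu$ be nonnegative vectors, and write $c_j=\cov_j(\vu)$. Suppose that a random node $I$ satisfies $\Prob(I=v)\ge u_v\sum_{i\in S_v}p_i/c_i$ whenever $u_v>0$, and that $q_j=\Prob(j\in S_I)>0$ for all $j$. Then $\sum_jp_jc_j/q_j\le|\vu|$.
\end{lemma}
\begin{proof}
For $u_v>0$ let $Z_v=\sum_{i\in S_v}p_i/c_i$. Restrict all sums below to nodes with $u_v>0$ and $Z_v>0$. If $p_jc_j>0$, this removes no node that contributes to $c_j$. The Cauchy--Schwarz inequality gives
\[
c_j^2\le\Big(\sum_{v:\,j\in S_v}u_vZ_v\Big)\Big(\sum_{v:\,j\in S_v}\frac{u_v}{Z_v}\Big)\le q_j\sum_{v:\,j\in S_v}\frac{u_v}{Z_v}.
\]
Multiply by $p_j/(c_jq_j)$ and sum over these $j$. The right side becomes $\sum_v(u_v/Z_v)Z_v\le|\vu|$.
\end{proof}

For every expert $e=(j,r,m)$, the definitions imply
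\begin{align}
\eta_eKX_r\le R_e/T\le1,\qquad\eta_eKY_r\le B/T .\label{eq:steps}
\end{align}
Put $h_{e,t}=\eta_e/q_{j,t}$. Since $X_r\ge\delta\ge1$, we have $\eta_e\le1$. The coin toss ensures $q_{j,t}\ge\xi/\delta=\eta$. Hence $\eta h_{e,t}\le1$.

\textbf{Variance bounds.} Fix $t$ and omit it from the notation. Since $\xi\le1/4$, each of the three choices of $\vu$ is made with probability at least $1/4$. Lemma~\ref{lem:sample}, applied to $\bar p/4$ and $\vu^*$, gives
\begin{align}
\sum_j\bar p_j/q_j\le4\delta .\label{eq:var1}
\end{align}
The second choice, together with $\cov_i(\vu^{i,r})\le X_r$ and \eqref{eq:ubar}, gives for all $j$ and $r$
\[
q_j\ge\frac1{4KX_r}\sum_i\bar p_i\sum_{v:\,i,j\in S_v}u_v^{i,r}\ge\frac{1-\cov_j(\bar\vu^r)}{4KX_r}.
\]
Equivalently, $1/q_j\le4KX_r+\cov_j(\bar\vu^r)/q_j$. For the third choice, let $p^r_j=\sum_mp_{(j,r,m)}$. Lemma~\ref{lem:sample}, applied to $p^r/4$ and $\bar\vu^r$, gives
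\[
\sum_jp^r_j\,\cov_j(\bar\vu^r)/q_j\le4|\bar\vu^r|=4\sum_i\bar p_i|\vu^{i,r}|_{-i}\le4Y_r .
\]
Multiply the bound on $1/q_j$ by $p_e\eta_e$ and sum over experts. By \eqref{eq:steps}, the second term contributes at most $4B/(KT)$ for each $r$. Therefore
\begin{align}
\sum_ep_eh_e\le\frac4T\sum_ep_eR_e+\frac{4B}{T}.\label{eq:var2}
\end{align}

\textbf{The multiplicative update.} Let $\ell_{e,t}\in[0,1]$ be the loss of the clipped prediction of expert $e$, and let $\lambda_{e,t}=\hat\ell_{e,t}+8R_e/T-h_{e,t}$. Then $\eta\lambda_{e,t}\ge-1$. Use $\exp(-x)\le1-x+x^2$ for $x\ge-1$, and telescope the logarithm of the total weight. For every expert $e^*$ this gives
\[
\sum_t\Big(\sum_ep_{e,t}\lambda_{e,t}-\lambda_{e^*,t}\Big)\le\frac1\eta\ln\frac1{p_{e^*,1}}+\eta\sum_{t}\sum_ep_{e,t}\lambda_{e,t}^2 .
\]
Given the past and $(\vx_t,y_t)$, the estimate $\hat\ell_{e,t}$ has mean $\ell_{e,t}$ and second moment at most $1/q_{j,t}$. Moreover,
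\[
\eta\lambda_{e,t}^2\le\eta(2\hat\ell_{e,t}^2+128+h_{e,t}^2)\le\eta(2\hat\ell_{e,t}^2+128)+h_{e,t}.
\]
Take expectations, and use \eqref{eq:var1} and $\eta T(8\delta+128)\le34B$. Then
\begin{align}
&\E\sum_t\Big(\sum_ep_{e,t}\ell_{e,t}-\ell_{e^*,t}+h_{e^*,t}\Big)\nonumber\\
&\quad\le\frac1\eta\ln\frac1{p_{e^*,1}}+8R_{e^*}+34B+\E\sum_t\sum_ep_{e,t}\Big(2h_{e,t}-\frac{8R_e}{T}\Big)\nonumber\\
&\quad\le\frac1\eta\ln\frac1{p_{e^*,1}}+8R_{e^*}+42B,\label{eq:master}
\end{align}
where the last step is \eqref{eq:var2}. For $e^*=(j,r,m)$ we have $p_{e^*,1}\ge2^{-m}/(2NK)$. Since $K\le N$ and $B^2\ge\delta T\ln(2N)\ge\delta T$,
\begin{align}
\frac1\eta\ln\frac1{p_{e^*,1}}\le\frac{4\delta T}{B}\big(2\ln(2N)+m\big)\le8B+4m\sqrt{\delta T}\le8B+4R_{e^*}.\label{eq:prior}
\end{align}

\textbf{The gradient steps.} Let $f\in\sH_j$ have parameter $\vtheta$ with $\|\vtheta\|\le2^m$. Expand $\|\vtheta_{e^*,t+1}-\vtheta\|^2$, take expectations and sum over $t$. By (as1) and (as3), the gradient estimate is unbiased and has second moment at most $1/q_{j,t}$. Convexity and (as2) then give
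\begin{align}
\E\sum_t\big(\ell_{e^*,t}-\gL(f(\vx_t),y_t)\big)\le\frac{4^m}{2\eta_{e^*}}+\frac12\E\sum_th_{e^*,t}=\frac{R_{e^*}}2+\frac12\E\sum_th_{e^*,t}.\label{eq:base}
\end{align}
The learner's conditional expected loss at time $t$ is at most $\xi+\sum_ep_{e,t}\ell_{e,t}$. Adding \eqref{eq:master} and \eqref{eq:base} and using \eqref{eq:prior}, its regret against $f$ is at most $51B+13R_{e^*}$. If $(j,r,m)$ is not an expert, then $R_{e^*}>T$ and the same bound holds trivially.

Finally, given $C\ge1$ and any $r$, choose $m$ with $C\le2^m\le2C$. Then $R_{e^*}\le4\max\{C\sqrt{KX_rT},\,C^2KY_rT/B\}$, which proves Theorem~\ref{th:upper}.

\end{document}
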